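# High-accuracy optimal transport with structured cost in $\sqrt n$ Sinkhorn passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-marginal optimal transport (MOT) with $m$ marginals on $n$ points is a linear program with $n^m$ variables. For structured costs, the Sinkhorn tensor can be marginalized and sampled without being formed. We call one such computation a *pass*. The known bounds on the number of passes are either polynomial in $1/\epsilon$ or at least linear in $n$. We prove that $\sqrt n\,\mathrm{poly}(m,\log(n/\epsilon))$ passes suffice for an $\epsilon$-approximation. On any junction tree of width $w\ge2$, this gives $n^{w+3/2}\,\mathrm{poly}(m,\log(n/\epsilon))$ operations, compared with $n^{w+1}\epsilon^{-2}$ for Sinkhorn belief propagation and $n^{w+2}$ for cutting plane methods. The proof applies to general linear programs with sparse columns. It thus extends the $\sqrt{\text{rank}}$ iteration bound of Lee and Sidford to programs that are too large to write down.

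## 1 Introduction

Barycenters, incompressible flows and inference from aggregate observations all lead to transport problems with many marginals (Benamou et al., 2015; Haasler et al., 2021). Let $X=\{1,\dots,n\}^m$, and let $\mathbf C:X\to[0,1]$ be a cost tensor. Probability vectors $\mu_k\in\mathbb R^n$ are given for $k$ in a nonempty set $\Gamma\subset\{1,\dots,m\}$. Writing $P_k$ for the $k$-th marginal, the MOT problem is

$$\min\{\langle \mathbf C,\mathbf B\rangle:\ \mathbf B\ge0,\ P_k(\mathbf B)=\mu_k\ \text{ for }k\in\Gamma\}.\tag{1}$$

An $\epsilon$-approximation is an exactly feasible plan whose cost is within $\epsilon$ of the minimum. Efficient algorithms never list the entries of $\mathbf C$. They call a routine, such as belief propagation, that exploits its structure. The central question is how many calls are needed.

**Related work:** Fan, Haasler, Karlsson and Chen (2022) analyzed Sinkhorn iterations (Cuturi, 2013) on junction trees of width $w$. Their bound scales as $n^{w+1}\epsilon^{-2}$, and they proposed acceleration as a next step. For unstructured tensors, Lin et al. (2022) obtained $n^m\epsilon^{-2}$ and Augustino et al. (2026) obtained $n^m\epsilon^{-1}$.

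Two approaches give logarithmic dependence on $1/\epsilon$. Altschuler and Boix-Adserà (2023) apply the ellipsoid method to the dual of (1). With the cutting plane method of Jiang et al. (2020), this takes about $mn$ oracle calls and $(mn)^3$ further operations.

The other approach is the interior point method of Lee and Sidford (2019), which takes $\sqrt n\,\mathrm{poly}(m)$ iterations up to logarithms (see Augustino et al., 2026, Remark 3.10). However, it stores a weight for each of the $n^m$ variables, and these weights need not factor along the graph. Rewriting (1) in terms of cluster marginals makes the program explicit, but introduces about $n^w$ constraints. For general junction trees we know of no published high-accuracy bound below $n^{w+2}$.

**Our contribution:** We attain the iteration count of the interior point method while accessing the cost only through Sinkhorn tensors. The additional work is cubic in $n$, as for cutting planes. Table 1 compares the bounds.

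The algorithm has two parts. The first lowers the regularization parameter while randomly inflating an ellipsoid inside the near-optimal dual region. It needs only $\mathrm{poly}(m,\log(n/\epsilon))$ stages, and it confines that region to a polytope of small Gaussian width. The second part solves each stage in a number of passes equal to roughly the square root of this width.

The first part is the main new idea. Its Gaussian increments with adapted covariance are reminiscent of stochastic localization (Eldan, 2013), and lowering the regularization gradually is standard practice (Schmitzer, 2019). The second part combines level methods (Lan, 2015), optimization of softmax functions over small balls (Carmon et al., 2020, 2021), and Steiner points (Bubeck et al., 2020; Sellke, 2020). A selection rule of the same kind is used in the level method of Loginov et al. (2026).

*Table 1: Operation counts, up to factors $\mathrm{poly}(m,\log(n/\epsilon))$.*

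| Problem | Complexity | Paper |
|---|---|---|
| General MOT | $n^m\epsilon^{-1}$ | Augustino et al. (2026) |
| General MOT | $n^{m+1/2}$ | Lee and Sidford (2019) |
| Width $w$ | $n^{w+1}\epsilon^{-2}$ | Fan et al. (2022) |
| Width $w$ | $n^{w+2}$ | Altschuler and Boix-Adserà (2023), with Jiang et al. (2020) |
| Any cost with pass time $\mathcal P$ | $\sqrt n\,\mathcal P+n^3$ | Theorem 2 |
| Width $w\ge2$ | $n^{w+3/2}$ | Theorem 3 |

**Notation:** We write $\|v\|_A=(v^{\mathsf T}Av)^{1/2}$ and $r^+=\max(r,0)$, and use $\preceq$ for the semidefinite order. The notation $\tilde O$ hides a fixed power of the parameter $\ell$ in (3). For MOT this is a factor $\mathrm{poly}(m,\log(n/\epsilon))$. We count real arithmetic operations, including exponentials, roots, and uniform or Gaussian draws.

## 2 Structured MOT

We work with a linear program with $d$ constraints, and with its dual:

$$\mathrm{OPT}=\min\Big\{\sum_x p_xc_x:\ \sum_xp_xa_x=b,\ p\ge0\Big\}=\max\{b\cdot y:\ s_x(y)\ge0\ \ \forall x\}.\tag{2}$$

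Here $x$ ranges over a finite set and $s_x(y)=c_x-a_x\cdot y$.

**Assumption 1.** Each $a_x\in[-1,1]^d$ has at most $m$ nonzero entries, and $c_x\in[0,1]$. There are optimal solutions with $\|p^*\|_1\le1$ and $\|y^*\|_\infty\le1$.

Other bounds on $p^*$ and $y^*$ reduce to these by scaling $b$ and $c$, and then enter our results only logarithmically.

**Definition 1.** A *pass* at $y\in\mathbb R^d$ and $\eta>0$ returns
$$\sum_xe^{-s_x(y)/\eta}\qquad\text{and}\qquad\sum_xe^{-s_x(y)/\eta}a_x .$$
After the pass, independent samples $(x,a_x,c_x)$ with probabilities proportional to $e^{-s_x(y)/\eta}$ can be drawn in $\tilde O(1)$ operations each.

For MOT, take $d=n|\Gamma|$, $c=\mathbf C$ and $b=(\mu_k)_{k\in\Gamma}$. The vector $a_x$ has a one in each position $(k,x_k)$, $k\in\Gamma$. Then $e^{-s(y)/\eta}$ is the Sinkhorn tensor with scaling vectors $e^{y_k/\eta}$, and a pass returns its marginals.

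**Example 1** (Barycenters). Consider $L$ measures on $n$ points and a barycenter supported on $n_0$ candidate points. Under the Sinkhorn tensor, the $L$ coordinates are independent given the candidate point. A pass therefore costs $O(Ln_0n)$ operations.

The following is a sparse version of the rounding of Altschuler et al. (2017). All lemmas are proved in the appendix.

**Lemma 1.** *From any $p\ge0$ on $X$ one can construct a feasible plan for (1) with cost at most*
$$\langle\mathbf C,p\rangle+\sum_{k\in\Gamma}\|P_k(p)-\mu_k\|_1,$$
*using $\mathrm{poly}(m)(n+|\mathrm{supp}\,p|)$ operations. Moreover, (1) satisfies Assumption 1.*

We append to (2) the $2d$ *box columns* $\pm e_1,\dots,\pm e_d$, each of cost $1$. Since $y^*$ remains feasible, OPT does not change. A pass handles these columns explicitly. From now on, $x$ ranges over all $N$ columns, including these.

## 3 Sinkhorn algorithm with an inflating ellipsoid

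For $\epsilon\in(0,1)$ and a large absolute constant $C_0$, put

$$\ell=\lceil C_0(m+\ln(N/\epsilon))\rceil .\tag{3}$$

We choose $C_0$ so that every fixed polynomial in $N,\ell,1/\epsilon$ that occurs below is at most $e^{\ell/2}$. The other parameters, which are not optimized, are

$$\zeta=\ell^{-8},\quad \rho=\sqrt{1-\zeta/2},\quad \Lambda=\ell^4,\quad J=\ell^{22},\quad R=\ell^{13}d,\quad q=\ell^{14}R^2 .$$

Stage $t$ uses the regularization $\eta_t=\rho^t$. The last stage $S$ is the first with $\eta_S\le\epsilon/(2\ell^7)$, so there are at most $\ell^9$ stages.

Each stage has a covariance matrix $\Sigma_t$, with inverse $H_t$, and $J$ *probe vectors* $\xi_1^t,\dots,\xi^t_J\in\mathbb R^d$. We omit $t$ when it is fixed. A *term* is a tuple $i=(x,k,j,\sigma)$ with $0\le k\le\ell$, $1\le j\le J$ and $\sigma=\pm1$. There are at most $e^\ell$ terms. Define

$$\psi_i(y)=\exp\Big(-\ell-\frac{s_x(y+\sigma k\xi_j)}{2^k\eta}\Big),\qquad v_i=\frac{a_x}{2^k\eta}.$$

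The stage minimizes the convex function

$$G(y)=U(y)+\Psi(y),\qquad U(y)=\frac{\mathrm{OPT}-b\cdot y}{\eta},\qquad\Psi(y)=\sum_i\psi_i(y).\tag{4}$$

Only differences of values of $G$ are used, so OPT need not be known.

With $2J(\ell+1)=\tilde O(1)$ passes we can evaluate $\Psi(y)$ and $\nabla G(y)=\sum_i\psi_i(y)v_i-b/\eta$, and sample terms in proportion to $\psi_i(y)$. Call a term *active* at $y$ if $\psi_i(y)\ge e^{-17\ell}$. A *batch* at $y$ consists of $q$ sampled terms, from which the inactive ones are discarded. Put

$$M=\sum_{i\text{ active}}\psi_i(y)v_iv_i^{\mathsf T},\qquad \widehat M=\frac{\Psi(y)}q\sum_{i\in\text{batch}}v_iv_i^{\mathsf T},\qquad \hat g=\frac{\Psi(y)}q\sum_{i\in\text{batch}}v_i .$$

The algorithm also keeps a set $W_t$ of columns and a list $\mathcal L_t$ of vectors $v$ with weights $\gamma_v>0$. Its subroutine MINIMIZE is given in Section 4.

> **Algorithm 1: $\epsilon$-approximation of (2)**
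>
> **Initialization:** Set $y_{-1}=0$ and $\Sigma_0=\ell^{-6}I$, and draw independent $\xi_j^0\sim\mathcal N(0,\Sigma_0)$. Let $W_0$ be the box columns. Let $\mathcal L_0$ contain $e_1,\dots,e_d$ with weights $\ell^6/d$.
>
> **For** $t=0,\dots,S$:
> 1. Set $y_t\leftarrow\mathrm{MINIMIZE}(G_t,H_t,y_{t-1},\mathcal L_t)$.
> 2. Draw a batch at $y_t$. Add its columns to $W_t$ to obtain $W_{t+1}$.
> 3. Multiply the weights in $\mathcal L_t$ by $1-\zeta/3$. Append the batch vectors $v_i$, with weights $\zeta\Psi(y_t)/q$, to obtain $\mathcal L_{t+1}$.
> 4. Put $E_t=\zeta(H_t+d\widehat M)^{-1}$ and draw independent $\beta^t_j\sim\mathcal N(0,E_t)$. Set
> $$\xi_j^{t+1}=\rho(\xi_j^t+\beta_j^t),\qquad\Sigma_{t+1}=\rho^2(\Sigma_t+E_t).$$
>
> **Output:** Solve (2) on the columns $W_{S+1}$, with costs $c_x+\eta_{S+1}$. Return the solution without its box columns.

**Remark 1.** The function $G$ is small only if the points $y\pm\xi_j$ are nearly dual feasible. This makes $G$ smooth in the norm $\|\cdot\|_H$. Step 4 enlarges the ellipsoid in directions of low curvature, where doing so hardly increases $G$. In directions of high curvature, the optimality of $y_t$ shows that the near-optimal region is thin. The list $\mathcal L_t$ records this information.

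## 4 Complexity analysis

Besides standard concentration inequalities, we use three published results.

- **(T1)** Consider a standard-form linear program with $k$ variables and $r$ independent constraints, whose data and feasible points are bounded by $B$. It can be solved to error $\epsilon'$ in objective and constraints in $(kr+r^3)\,\mathrm{polylog}(kB/\epsilon')$ expected operations (van den Brand et al., 2020).
- **(T2)** Given $k$ weighted vectors in $\mathbb R^d$, one can compute a reweighted sublist of size $d\,\mathrm{polylog}(k/\delta)$ that, with probability $1-\delta$, preserves both $\sum\gamma_v(v\cdot h)^2$ and $\sum\gamma_v|v\cdot h|$ within a factor $2$ for all $h$. One samples by the sum of the leverage scores and the $\ell_1$ Lewis weights. The cost is $(kd+d^3)\,\mathrm{polylog}(k/\delta)$ (Cohen and Peng, 2015).
- **(T3)** Matrices of order $d$ can be multiplied and inverted in $O(d^{5/2})$ operations (Coppersmith and Winograd, 1990).

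The first lemma shows that the probes detect the length of every column. Put $\nu_x=\max_j|a_x\cdot\xi_j|$.

**Lemma 2.** *With probability at least $1-e^{-\ell}$, we have $|a_x\cdot\xi_j^0|\le1/\ell$ for all $x,j$, and at every stage*

$$\|a_x\|_{\Sigma}\le2\nu_x\quad\text{for all }x,\tag{5}$$
$$|a_x\cdot\beta_j|\le\ell^{-3}\|a_x\|_\Sigma\quad\text{for all }x,j.\tag{6}$$

For a term $i=(x,k,j,\sigma)$ let $r_i=\nu_x/(2^k\eta)$. Under (5), we have $\|v_i\|_\Sigma\le2r_i$. The next lemma shows that terms with large $r_i$ are negligible on a sublevel set of $G$.

**Lemma 3.** *We have $G\ge-\ell$ everywhere. If (5) holds and $G(y)\le2\Lambda$, then:*

1. *$\Psi(y)\le3\Lambda$, $\ -2\ell\le U(y)\le2\Lambda$, and $s_x(y)\ge-2\ell\eta$ for all $x$.*
2. *Active terms satisfy $r_i\le20\ell$ and $s_x(y)/(2^k\eta)\le21\ell^2$. Moreover, $\sum_{i\text{ inactive}}\psi_i(y)e^{r_i/2}\le e^{-6\ell}$.*
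3. *$\|\nabla G(y)\|_\Sigma\le\ell^6/2$ and $M\preceq\ell^7H$. If $\|h\|_H\le1/(40\ell)$, then*
$$e^{-1}M\preceq\nabla^2G(y+h)\preceq eM+e^{-5\ell}H.$$
4. *With probability at least $1-e^{-2\ell}$, a batch at $y$ satisfies*
$$\|\hat g-\nabla\Psi(y)\|_\Sigma\le\frac1R,\qquad\frac12\Big(M+\frac H{R^2}\Big)\preceq\widehat M+\frac H{R^2}\preceq2\Big(M+\frac H{R^2}\Big).\tag{7}$$

By part 1, the set $\{G_t\le2\Lambda\}$ is contained in

$$K_t=\{z:\ b\cdot z\ge\mathrm{OPT}-2\Lambda\eta_t,\ \ s_x(z)\ge-2\ell\eta_t\ \text{ for }x\in W_t\}.$$

These sets decrease with $t$.

**Definition 2.** The list $\mathcal L_t$ is a *certificate* if

$$H_t\preceq d\sum_{v}\gamma_vvv^{\mathsf T},\qquad\sum_v\gamma_v\|v\|_{\Sigma_t}|v\cdot h|\le5\ell^4+\frac t2\quad\text{for all }h\in K_t-K_t.\tag{8}$$

Stage $t$ is *sound* if (5) holds, $G_t(y_{t-1})\le2\Lambda-1$, and $\mathcal L_t$ is a certificate. A sound stage is *successful* if its batch in Step 2 satisfies (7) and

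$$G_t(y_t)\le\min G_t+\zeta,\qquad\|\nabla G_t(y_t)\|_{\Sigma_t}\le2/R.\tag{9}$$

**Lemma 4.** *In a sound stage, $K_t$ has $H_t$-diameter at most $\sqrt\zeta R$. With probability $1-\ell^{-10}$ and $\tilde O(d^3)$ operations, one finds $\tilde O(d)$ points within $H_t$-distance $R$ of $y_{t-1}$ whose convex hull $D$ contains $K_t$.*

We now describe MINIMIZE, in coordinates where $H_t=I$ and $y_{t-1}=0$. Put

$$F(y)=G(y)+\frac{\|y\|^2}{2R^2},\qquad\alpha=\frac1{\sqrt R},\qquad\kappa=\frac1{2\alpha\ell^6},\qquad T=\Big\lceil\frac{100\,\ell R}\kappa\Big\rceil=\tilde O(\sqrt d).$$

Each round tries a step of relative length $\alpha$ toward a guess $z$ for the minimizer. If the step fails, it yields a hyperplane that separates $z$ from the minimizer with margin $\kappa$. Well-chosen guesses fail rarely.

**Lemma 5.** *There is a randomized rule SELECT that proposes points $z_1,z_2,\dots\in D$ and receives an arbitrary unit vector $u_r$, called a cut, after proposing $z_r$. Each of the first $T$ proposals costs $\tilde O(d^{5/2})$ expected operations. With probability at least $1-e^{-\ell}$, no $z^*\in D$ satisfies $u_r\cdot(z^*-z_r)\ge\kappa$ for all $r\le T$.*

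> **Algorithm 2: MINIMIZE**
>
> **Initialization:** Compute $D$. Set $y=0$ and $\Delta=3\Lambda$.
>
> **While** $\Delta>e^{-\ell}$, perform the following *phase* and then set $\Delta\leftarrow3\Delta/4$.
>
> Set $\phi=F(y)-\Delta/2$ and restart SELECT. Repeat the following *round* until $F(y)\le\phi+\Delta/4$ or $T$ cuts have been made.
> 1. Let $z$ be the current proposal, and set $\bar y=y+\alpha(z-y)$.
> 2. If $F(\bar y)>F(y)+1$, find by bisection a point $\hat y\in[y,\bar y]$ with $F(\hat y)-F(y)\in[\frac12,1]$. Go to Step 4.
> 3. Otherwise, find $\hat y$ with $\|\hat y-\bar y\|\le1/(40\ell)$ and
> $$\nabla F(\hat y)\cdot(\hat y-\bar y)+\frac{\|\nabla F(\hat y)\|}{40\ell}\le\frac{\alpha\Delta}8.\tag{10}$$
> If $F(\hat y)\le(1-\alpha)F(y)+\alpha\phi+\alpha\Delta/8$, set $y\leftarrow\hat y$ and end the round.
> 4. Give SELECT the cut $-\nabla F(\hat y)/\|\nabla F(\hat y)\|$, or any unit vector if the gradient vanishes.
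>
> **Output:** $y$.

**Lemma 6.** *A sound stage is successful with probability at least $1-2\ell^{-10}$. It uses $\tilde O(\sqrt d)$ passes and $\tilde O(d^3)$ further operations in expectation.*

The last two lemmas carry soundness from one stage to the next. Write $V_t=\min G_t$.

**Lemma 7.** *The list $\mathcal L_0$ is a certificate. If stage $t$ is successful, then $\mathcal L_{t+1}$ is a certificate, and $b\cdot z\le\mathrm{OPT}+\ell^7\eta_t$ for all $z\in K_{t+1}$.*

**Lemma 8.** *Suppose that stage $t$ is successful and $V_t\le\Lambda$. Let $\mathcal A$ be the event that (6) holds at this stage. On $\mathcal A$, we have $G_{t+1}(y_t)\le2\Lambda-1$. Taking expectation over the increments $\beta_j^t$,*
$$\mathbb E[(V_{t+1}+2\ell)\mathbf 1_{\mathcal A}]\le V_t+2\ell+3\ell^2\zeta .$$

These lemmas give the main result.

**Theorem 1.** *Let (2) satisfy Assumption 1, and let $\epsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$, one can find $p\ge0$, supported on $\tilde O(d^2)$ of the original columns, such that*

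$$\sum_xp_xc_x+\Big\|\sum_xp_xa_x-b\Big\|_1\le\mathrm{OPT}+\epsilon .\tag{11}$$

*This takes $\tilde O(\sqrt d\,\log\frac1\delta)$ passes and $\tilde O(d^3\log\frac1\delta)$ further operations.*

*Proof.* Let $\mathcal E_t$ be the event that the bounds of Lemma 2 hold for all vectors drawn before stage $t$ begins, and that all earlier sound stages were successful. By Lemmas 2 and 6, $\mathbb P(\mathcal E_{S+1})\ge1-3/\ell$.

On $\mathcal E_0$ we have $G_0(0)\le1+e$, so stage $0$ is sound. Let $t^*$ be the first $t\le S$ with $V_t>\Lambda$, or $S$ if there is none. By Lemmas 7 and 8 and induction, stage $t$ is sound on $\mathcal E_t\cap\{t\le t^*\}$.

Consider the nonnegative process
$$Z_t=(V_{t\wedge t^*}+2\ell)\,\mathbf 1_{\mathcal E_{t\wedge t^*}}.$$
Lemma 8 gives $\mathbb EZ_{t+1}\le\mathbb EZ_t+3\ell^2\zeta$. Therefore $\mathbb EZ_S\le4+2\ell+3\ell^3$. By Markov's inequality, the probability that $\mathcal E_{S+1}$ holds and some $V_t$, $t\le S$, exceeds $\Lambda=\ell^4$ is at most $4/\ell$. Hence all stages are successful with probability at least $1-7/\ell$.

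In that case, consider the final restricted program. Its dual is bounded by the box constraints and has $y^*$ as a feasible point. Every dual optimum therefore lies in $K_{S+1}$. By Lemma 7, the value of the program is at most $\mathrm{OPT}+\epsilon/2\le2$.

All its costs are at least $\eta_{S+1}$, so we may bound the total mass by $2/\eta_{S+1}$. It has $\tilde O(d^2)$ columns, so (T1) solves it to accuracy $e^{-\ell}$ in $\tilde O(d^3)$ expected operations. The cost of the box columns bounds the $\ell_1$ residual created by deleting them. This proves (11).

The operation count follows from Lemma 6 and $S=\tilde O(1)$. We stop a run that exceeds a large constant multiple of this count, which leaves success probability at least $1/2$. Finally, we take $O(\log(1/\delta))$ independent runs and keep the output with the smallest left side in (11). ∎

Applying Lemma 1 to this output gives the following.

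**Theorem 2.** *For any cost $\mathbf C$ with values in $[0,1]$, an $\epsilon$-approximation of (1) with $\tilde O(n^2)$ nonzero entries can be found with probability $1-\delta$. This takes $\tilde O(\sqrt n\log\frac1\delta)$ passes and $\tilde O(n^3\log\frac1\delta)$ further operations.*

## 5 Application to general graphs

**Definition 3.** A *junction tree* for $\mathbf C$ is a tree of clusters $A\subset\{1,\dots,m\}$ with tables $\mathbf C_A$ such that $\mathbf C(x)=\sum_A\mathbf C_A(x_A)$. For each index, the clusters containing it must form a nonempty subtree. The *width* of the tree is $\max_A|A|-1$.

After merging each cluster that is contained in a neighbour, there are at most $m$ clusters. Pairwise costs on a graph of tree-width $w$ have a junction tree of width $w$.

**Theorem 3.** *Given a junction tree of width $w$ for $\mathbf C$, an $\epsilon$-approximation of (1) can be found with probability $1-\delta$ in*
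$$(n^{w+3/2}+n^3)\,\big(m\log(n/\epsilon)\big)^{O(1)}\log(1/\delta)$$
*operations. The exponent $O(1)$ does not depend on $w$ or on the tree.*

*Proof.* Assign each factor $e^{y_k(x_k)/\eta}$ to a cluster containing $k$. The tensor $e^{-s(y)/\eta}$ is then a product of cluster factors. The sum-product algorithm computes its mass and all its cluster marginals in $\mathrm{poly}(m)\,n^{w+1}$ operations (Koller and Friedman, 2009).

Root the tree. For each cluster, store cumulative sums of its conditional distributions given the variables shared with its parent. A sample is then drawn from the root downward, with one binary search per cluster. Thus a pass costs $\mathrm{poly}(m)\,n^{w+1}$ operations, and Theorem 2 applies. ∎

## 6 Discussion of results

For every $w\ge2$, Theorem 3 improves the dependence of the cutting plane bound on $n$ by a factor $\sqrt n$. Generalized Euler flows and Wasserstein least squares have width two, so their exponent drops from $4$ to $7/2$. In Example 1 the bound is $\tilde O(n_0n^{3/2}+n^3)$, compared with $\tilde O(n_0n^2+n^3)$ for cutting planes. A single cluster with $m\ge3$ recovers the bound $\tilde O(n^{m+1/2})$ of Lee and Sidford by a different method.

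Up to the hidden factors, Theorem 3 improves on Fan et al. (2022) once $\epsilon<n^{-1/4}$. At $\epsilon=1/n$, the mass of one point of a uniform marginal, the gain is $n^{3/2}$. The hidden polynomial has high degree, however, so their bound remains preferable for many marginals and moderate accuracy. Like theirs, our bound counts arithmetic operations and does not address bit complexity.

## 7 Conclusion

Whenever its Sinkhorn tensors can be marginalized and sampled, an MOT problem can be solved to high accuracy in $\tilde O(\sqrt n)$ passes. We have not proved a matching lower bound. Determining the optimal number of passes, and reducing the dependence on $m$ to a practical level, remain open.

## Appendix A: Deferred proofs

### A.1 Proof of Lemma 1

For each $k\in\Gamma$ in turn, scale down every slice whose mass exceeds the corresponding entry of $\mu_k$. The total mass removed is at most $\sum_k\|(P_k(p)-\mu_k)^+\|_1$.

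The remaining deficits are nonnegative vectors of equal mass. Couple them by the north-west corner rule, which uses at most $mn$ atoms, and choose the coordinates outside $\Gamma$ arbitrarily. The added mass is at most
$$1-\|p\|_1+\sum_k\|(P_k(p)-\mu_k)^+\|_1\le\sum_k\|P_k(p)-\mu_k\|_1 .$$
Since $0\le\mathbf C\le1$, the cost bound follows.

It follows that appending the box columns does not lower the value of (1). By duality, some dual optimum lies in $[-1,1]^d$. Feasible plans have mass one, so Assumption 1 holds. ∎

### A.2 Proof of Lemma 2

A centered Gaussian exceeds $\ell$ standard deviations in absolute value with probability less than $e^{-2\ell}$. Since $E_t\preceq\zeta\Sigma_t$ and $\|a_x\|_{\Sigma_0}\le\ell^{-3}\sqrt m$, this gives (6) and the initial bound, for each fixed $x,j,t$.

For (5), fix $x$. Put $Y_t=J^{-1}\sum_j(a_x\cdot\xi_j^t)^2$ and $\omega=\|a_x\|_{E_t}^2$. Then
$$\rho^{-2}Y_{t+1}=Y_t+\frac2J\sum_j(a_x\cdot\xi_j^t)(a_x\cdot\beta_j^t)+\frac1J\sum_j(a_x\cdot\beta_j^t)^2 .$$
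Given the past, the middle term is a centered Gaussian of variance $4Y_t\omega/J\le(Y_t+\omega)^2/J$. The last term has the law of $\omega\chi^2_J/J$. Thus, except with probability $e^{-2\ell}$,
$$Y_{t+1}\ge(1-\ell/\sqrt J)\,\rho^2(Y_t+\omega).$$
Likewise, $Y_0\ge(1-\ell/\sqrt J)\|a_x\|_{\Sigma_0}^2$. Since $\|a_x\|^2_{\Sigma_{t+1}}=\rho^2(\|a_x\|^2_{\Sigma_t}+\omega)$, induction gives
$$\nu_x^2\ge Y_t\ge(1-\ell^{-10})^{t+1}\|a_x\|_{\Sigma_t}^2\ge\tfrac14\|a_x\|_{\Sigma_t}^2 .$$
A union bound over the $O(NJ\ell^9)$ events completes the proof. ∎

### A.3 Proof of Lemma 3

The terms with $k=0$ give $-s_x(y)/\eta\le\ell+\ln\Psi(y)$. Since $U(y)=\sum_xp_x^*s_x(y)/\eta$ and $\|p^*\|_1\le1$, we obtain
$$G(y)\ge\Psi(y)-(\ell+\ln\Psi(y))^+\ge-\ell .$$

*Part 1.* If $G(y)\le2\Lambda$, the last display forces $\Psi(y)\le3\Lambda\le e^\ell$. The bounds on $s_x$ and $U$ follow.

*Part 2.* Let $k<\ell$. Apply the bound $\psi\le e^\ell$ at level $k+1$, with $j$ and $\sigma$ chosen to attain $\nu_x$. This gives

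$$(k+1)\nu_x-s_x(y)\le4\ell\,2^k\eta .\tag{12}$$

Every term at level $k$ therefore satisfies

$$\psi_i(y)\le\exp\Big(-\ell+\frac{k\nu_x-s_x(y)}{2^k\eta}\Big)\le e^{3\ell-r_i}.\tag{13}$$

For $k=\ell$, the box columns and part 1 give $\|y\|_\infty\le1+2\ell$. By (12) with $k=0$, the ratio $\nu_x/\eta$ is then bounded by a fixed polynomial in $\ell$ and $1/\epsilon$. Hence $r_i\le1$, and $\psi_i(y)\le e^{3\ell-r_i}$ holds at this level too.

For active terms this gives $r_i\le20\ell$. The definition of $\psi_i$ then gives $s_x(y)/(2^k\eta)\le16\ell+kr_i\le21\ell^2$. For inactive terms, the geometric mean of the bounds $e^{-17\ell}$ and $e^{3\ell-r_i}$ gives $\psi_i(y)\le e^{-7\ell-r_i/2}$. We sum over at most $e^\ell$ terms.

*Part 3.* Active terms have $\|v_i\|_\Sigma\le40\ell$. Thus $M\preceq4800\ell^6H\preceq\ell^7H$ and $\|\nabla\Psi(y)\|_\Sigma\le120\ell^5+1$. By (5), and (12) with $k=0$,
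$$\|b/\eta\|_\Sigma\le\frac2\eta\sum_xp_x^*\nu_x\le2U(y)+8\ell\le5\Lambda .$$
This proves the gradient bound.

Next, $\nabla^2G(y+h)=\sum_i\psi_i(y)e^{v_i\cdot h}v_iv_i^{\mathsf T}$ and $|v_i\cdot h|\le r_i/(20\ell)$. For active terms this exponent is at most one. By part 2, the inactive terms contribute at most
$$\sum_{i\text{ inactive}}4r_i^2e^{r_i/(20\ell)}\psi_i(y)\,H\preceq e^{-5\ell}H .$$

*Part 4.* The vector $\hat g$ averages $q$ independent vectors of $\Sigma$-norm at most $120\ell^5$. Its mean is within $e^{-5\ell}$ of $\nabla\Psi(y)$. Hoeffding's inequality in Hilbert space bounds its deviation by $O(\ell^{11/2}/\sqrt q)\le1/(2R)$, except with probability $e^{-3\ell}$.

The matrix $\widehat M+H/R^2$ is a sum of $q$ independent positive semidefinite matrices, with mean $M+H/R^2$. Each summand is at most
$$2\ell^7H/q\preceq2\ell^{-7}(M+H/R^2).$$
The matrix Chernoff inequality (Tropp, 2012) gives the second assertion of (7). ∎

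### A.4 Proof of Lemma 4

Rescale the nonzero vectors of the list so that $\|v\|_\Sigma=1$, keeping each $\gamma_vvv^{\mathsf T}$ fixed. Both sums in (8) are unchanged. For $h\in K_t-K_t$,
$$\|h\|_H^2\le d\sum_v\gamma_v(v\cdot h)^2\le d\,\|h\|_H\sum_v\gamma_v|v\cdot h|\le d\ell^9\|h\|_H .$$
Thus $\|h\|_H\le d\ell^9=\sqrt\zeta R$.

The list has $\tilde O(d^2)$ entries. Apply (T2), call the new weights $\gamma_v'$, and put $H'=2d\sum\gamma'_vvv^{\mathsf T}\succeq H$. Then
$$h=\sum_v2d\gamma_v'(v\cdot h)\,(H')^{-1}v .$$
The absolute values of the coefficients sum to at most $4d\ell^9\le R$. Also,
$$\|(H')^{-1}v\|_H^2\le v^{\mathsf T}(H')^{-1}v\le1 .$$
Since $y_{t-1}\in K_t$, the points $y_{t-1}\pm R(H')^{-1}v$ have the required properties. ∎

### A.5 Proof of Lemma 5

Put $\tau=\ell^{-1/2}$ and $\theta_r=u_r\cdot z_r+\kappa$. Define
$$h_r(g)=\max_{z\in D}\Big\{g\cdot z-\tau\sum_{r'<r}(\theta_{r'}-u_{r'}\cdot z)^+\Big\}.$$
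For $g\sim\mathcal N(0,I)$, let $z(g)\in D$ be a computed maximizer with expected error at most $\tau\kappa/4$. SELECT returns as $z_r$ the average of $\lceil(\ell R/\kappa)^2\rceil=\tilde O(d)$ independent copies of $z(g)$. By Hoeffding's inequality,
$$\|z_r-\mathbb Ez(g)\|\le\kappa/4$$
except with probability $e^{-2\ell}$. Assume that this holds for all $r\le T$.

Fix $r$, write $u=u_r$, and put $f=h_r-h_{r+1}$. Then $0\le f\le3\tau R$. The inequality $(\theta_r-u\cdot z)^+\ge\theta_r-u\cdot z$ gives
$$h_{r+1}(g-\tau u)\le h_r(g)-\tau\theta_r .$$
Testing the maximum that defines $h_r(g-\tau u)$ at $z(g)$ gives
$$\mathbb Eh_r(g-\tau u)\ge\mathbb Eh_r(g)-\tau\kappa/4-\tau u\cdot\mathbb Ez(g).$$
Subtracting, we get $\mathbb Ef(g-\tau u)\ge\tau\kappa/2$.

The density of $\mathcal N(-\tau u,I)$ relative to $\mathcal N(0,I)$ is at most $e^3$ on the set $\{g:u\cdot g\ge-3/\tau\}$. The complement of this set has measure at most $e^{-2\ell}$ under $\mathcal N(-\tau u,I)$. Therefore
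$$\tau\kappa/2\le e^3\,\mathbb Ef(g)+3\tau Re^{-2\ell},$$
and so $\mathbb Ef(g)\ge\tau\kappa/50$.

The polytope $D$ has at most $e^\ell$ vertices, each of norm at most $R$. Hence $\mathbb Eh_1(g)\le R\sqrt{2\ell}$, and
$$\mathbb Eh_{T+1}(g)\le R\sqrt{2\ell}-T\tau\kappa/50<0 .$$
A point $z^*\in D$ satisfying all the cuts would give $\mathbb Eh_{T+1}(g)\ge\mathbb E[g\cdot z^*]=0$. So no such point exists.

For the cost, express $z$ as a convex combination of the vertices of $D$. Each maximization becomes a linear program with $\tilde O(d)$ variables and $O(T)$ constraints, including a bound on the sum of the variables. By (T1), it costs $\tilde O(dT+T^3)=\tilde O(d^{3/2})$. We solve it to accuracy $e^{-\ell}$ and renormalize the vertex weights. The $\tilde O(d)$ objective vectors are obtained by one matrix product. With (T3), the total is $\tilde O(d^{5/2})$. ∎

### A.6 Proof of Lemma 6

Each step accepted in Step 3 lowers $F(y)$ by at least $\alpha\Delta/8$, because $F(y)-\phi>\Delta/4$ before the step. A phase therefore has at most $T+2/\alpha+1=\tilde O(\sqrt d)$ rounds, and there are $O(\ell)$ phases.

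Throughout, $F(y)\le F(0)\le2\Lambda-1$. By Lemmas 3 and 4, the set $\{F\le2\Lambda\}$ lies in $K_t\subset D$, and $\|\nabla F\|\le\ell^6$ on it. In particular, the minimizer $y^F$ of $F$ belongs to $D$.

*The cuts have margin $\kappa$.* Suppose that $F(y^F)\le\phi$, and write $g=\nabla F(\hat y)$.

In Step 2 we have $\hat y=y+\alpha'(z-y)$ for some $0<\alpha'\le\alpha$. Convexity gives
$$F(y)\ge F\big(y+\alpha'(y^F-y)\big)\ge F(\hat y)+\alpha'g\cdot(y^F-z).$$
Hence $-g\cdot(y^F-z)\ge1/(2\alpha)\ge\kappa\|g\|$.

If Step 3 rejects $\hat y$, put $y'=y+\alpha(y^F-y)$. Convexity, the rejection and (10) give
$$
\begin{aligned}
(1-\alpha)F(y)+\alpha\phi&\ge F(y')\ge F(\hat y)+g\cdot(y'-\hat y)\\
&>(1-\alpha)F(y)+\alpha\phi+g\cdot(y'-\bar y)+\frac{\|g\|}{40\ell}.
\end{aligned}
$$
Since $y'-\bar y=\alpha(y^F-z)$, we get $-g\cdot(y^F-z)>\kappa\|g\|$. In both cases $g\ne0$, and $y^F$ satisfies the cut with margin $\kappa$.

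*Accuracy.* Initially $F(y)-F(y^F)\le\Delta$, since $F\ge-\ell$. A phase that reaches $F(y)\le\phi+\Delta/4$ reduces this gap by at least $\Delta/4$. If a phase makes $T$ cuts, Lemma 5 implies $F(y^F)>\phi$, so the gap is at most $\Delta/2$. Thus the bound persists when $\Delta$ is replaced by $3\Delta/4$. The output has gap at most $e^{-\ell}$.

A minimizer of $G$ lies in $K_t$, where $F-G\le\zeta/2$ by Lemma 4. This gives the first part of (9).

By Lemma 3, $\nabla^2F\preceq3\ell^7I$ within distance $1/(40\ell)$ of the output $y$. If $\|\nabla F(y)\|>1/R$, a gradient step of length $1/(3\ell^7R)$ would lower $F$ by at least $1/(6\ell^7R^2)>e^{-\ell}$, which is impossible. Since $\|y\|\le R$, the second part of (9) follows.

*Cost of a round.* In Step 2, the admissible values of $\alpha'$ form an interval, by convexity. Its length is at least $1/(4\ell^6R)$, because $\|\nabla F\|\le\ell^6$ there and $\|z-y\|\le2R$. Bisection needs $O(\ell)$ evaluations.

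In Step 3 we have $G(\bar y)\le2\Lambda$. Draw a batch at $\bar y$ and put $Q=\widehat M+I/R^2$. Let $\mathcal B$ be the ball of radius $1/(40\ell)$ around $\bar y$. Parts 3 and 4 of Lemma 3 give $Q/6\preceq\nabla^2F\preceq6Q$ on $\mathcal B$. Consequently, each iteration of
$$\hat y\leftarrow\arg\min_{y'\in\mathcal B}\big\{\nabla F(\hat y)\cdot(y'-\hat y)+3\|y'-\hat y\|_Q^2\big\}$$
multiplies $F(\hat y)-\min_{\mathcal B}F$ by at most $35/36$. Each quadratic problem is solved to error $e^{-20\ell}$ by bisection on its Lagrange multiplier, using $O(\ell)$ linear systems. Starting from $\bar y$, the gap on $\mathcal B$ falls below $e^{-10\ell}$ after $O(\ell)$ iterations.

The left side of (10) equals $\omega=\max_{y'\in\mathcal B}\nabla F(\hat y)\cdot(\hat y-y')$. Moving toward the maximizer lowers $F$ by at least $\min\{\omega/2,\omega^2/(6\ell^7)\}$. Hence $\omega\le e^{-4\ell}\le\alpha\Delta/8$, as required.

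The columns are sparse, so $\widehat M$ is formed in the original coordinates in $\tilde O(d^2)$ operations. Changes of coordinates and linear systems are covered by (T3). Including SELECT, a round uses $\tilde O(1)$ passes and $\tilde O(d^{5/2})$ expected operations. The remaining steps of the stage cost $\tilde O(d^3)$. A union bound over the uses of Lemmas 3, 4 and 5 gives the stated probability. ∎

### A.7 Proof of Lemma 7

For $\mathcal L_0$, the first condition in (8) is an equality. Since $K_0\subset[-1-2\ell,1+2\ell]^d$, the sum in the second condition is at most $\ell^3(2+4\ell)\le5\ell^4$.

Let stage $t$ be successful. Choose coordinates in which $H_t=I$ and $d\widehat M$ is diagonal. An eigenvalue $\lambda\ge0$ of $d\widehat M$ corresponds to the eigenvalue
$$\frac{1+\lambda}{(1-\zeta/2)(1+\lambda+\zeta)}\le\frac{1+\zeta\lambda}{(1-\zeta/2)(1+\zeta)}\le1-\frac\zeta3+\zeta\lambda$$
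of $H_{t+1}$. Thus
$$H_{t+1}\preceq(1-\zeta/3)H_t+\zeta d\widehat M,$$
which gives the first condition in (8).

We also have $\Sigma_{t+1}\preceq(1+\zeta/2)\Sigma_t$. The norms in the second condition therefore grow by a factor at most $1+\zeta/4$, while the old weights shrink by the factor $1-\zeta/3$. As $K_{t+1}\subset K_t$, the old vectors still contribute at most $5\ell^4+t/2$.

For the new vectors, let $z\in K_{t+1}$ and $h=z-y_t$. Both points lie in $K_t$, so $\|h\|_{H_t}\le R$. By (7) and (9),

$$|\hat g\cdot h-b\cdot h/\eta_t|\le3 .\tag{14}$$

The batch columns belong to $W_{t+1}$. Hence part 2 of Lemma 3 gives, for every batch term,

$$v_i\cdot h=\frac{s_x(y_t)-s_x(z)}{2^k\eta_t}\le21\ell^2+2\ell\le22\ell^2 .\tag{15}$$

Since $\Psi(y_t)\le3\ell^4$, (14) and (15) imply $b\cdot h/\eta_t\le66\ell^6+3$. Together with $U(y_t)\ge-2\ell$, this proves $b\cdot z\le\mathrm{OPT}+\ell^7\eta_t$.

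In the other direction, $b\cdot h/\eta_t=U(y_t)-U(z)\ge-2\ell-2\Lambda$. Using $|r|=2r^+-r$ with (14) and (15), we obtain
$$\frac{\Psi(y_t)}q\sum_{i\in\text{batch}}|v_i\cdot h|\le132\ell^6+2\ell+2\Lambda+3\le140\ell^6 .$$
Every element of $K_{t+1}-K_{t+1}$ is a difference of two such vectors $h$. Also $\|v_i\|_{\Sigma_{t+1}}\le41\ell$. The new vectors thus contribute at most $2\cdot140\cdot41\,\ell^7\zeta\le1/2$ to the second sum in (8). ∎

### A.8 Proof of Lemma 8

Below, $U$, $\Psi$ and $\psi_i$ refer to stage $t$ and are evaluated at $y_t$. Put $\chi_i=\sigma k\,v_i\cdot\beta_j$. On $\mathcal A$, we have $|\chi_i|\le2r_i/\ell^2$. By Lemma 3, the inactive terms then contribute at most $e^{-6\ell}$ to $\sum_i\psi_ie^{\chi_i}$, and active terms have $|\chi_i|\le40/\ell$.

At stage $t+1$, term $i$ evaluated at $y_t$ equals
$$\psi_ie^{\chi_i}\exp\Big(-(\rho^{-1}-1)\frac{s_x(y_t)}{2^k\eta_t}\Big)\le\psi_ie^{\chi_i+2\ell\zeta}.$$
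Since $U+\Psi\le\Lambda+1$ and $U\ge-2\ell$, on $\mathcal A$ we have
$$G_{t+1}(y_t)\le1.1\,(U^++\Psi)+1\le1.1\,(\Lambda+1+2\ell)+1\le2\Lambda-1 .$$

To bound $V_{t+1}$, consider instead $y'=\rho y_t+(1-\rho)y^*$. It satisfies $s_x(y')\ge\rho s_x(y_t)$ for all $x$, and $\mathrm{OPT}-b\cdot y'=\rho(\mathrm{OPT}-b\cdot y_t)$. Therefore
$$V_{t+1}\le G_{t+1}(y')\le U+\sum_i\psi_ie^{\chi_i}.$$
Since $U+2\ell\ge0$, it follows that

$$(V_{t+1}+2\ell)\mathbf 1_{\mathcal A}\le U+2\ell+e^{-6\ell}+\sum_{i\text{ active}}\psi_ie^{\chi_i}.\tag{16}$$

For an active term, $\chi_i$ is a centered Gaussian of variance at most $\ell^2\|v_i\|_{E_t}^2\le1$. Hence $\mathbb Ee^{\chi_i}\le1+\ell^2\|v_i\|_{E_t}^2$. By (7), we have $dM\preceq2(H_t+d\widehat M)$, so
$$\sum_{i\text{ active}}\psi_i\|v_i\|_{E_t}^2=\zeta\operatorname{tr}\big(M(H_t+d\widehat M)^{-1}\big)\le2\zeta .$$
The expectation of (16) is thus at most $G_t(y_t)+2\ell+2\ell^2\zeta+e^{-6\ell}$. By (9), this is at most $V_t+2\ell+3\ell^2\zeta$. ∎
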